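# Directed leader-follower lattices with nearly uniform gains: polylogarithmic time-averaged variance in 1D and bounded variance in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-integrator followers on a directed lattice, driven by independent white noise, with the leader visible from the boundary. With unit gains, the variance at distance $n$ from the leader is known to grow as $\sqrt n$ in 1D and as $\log n$ in 2D. We keep the same links and let the gains range over $[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon\le1/2$. In 1D, constant gains cannot improve the square-root law. Time-periodic gains driven by a common clock, however, give a time-averaged variance of $O(\log^3 n)$ for fixed $\varepsilon$, and no gains in this range give less than order $\log n$. In 2D, explicit constant gains make the variance bounded. The smallest variance of follower $(n,m)$ over all gains in the range is $\frac1{4\pi}\log\min\{n,m,\varepsilon^{-2}\}+O(1)$.

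## I. Introduction

In a leader-follower system, most agents never observe the reference trajectory. They learn about it through relative measurements of their neighbors, as in vehicle platoons and sensor networks. Every agent that relays the reference also adds its own disturbance.

How quickly must the resulting error grow with the distance from the leader? For directed lattices with unit gains, Lin [1] proved that the variance grows as a square root in 1D, grows logarithmically in 2D, and stays bounded in 3D; see also [2]. Dimension-dependent limits hold on tori for spatially invariant, time-invariant relative feedback [3], [4]. For optimized constant nearest-neighbor gains in 1D, Lin, Fardad, and Jovanović [5] report square-root growth at bounded control energy, and fourth-root growth when the control energy increases with the formation size. Heterogeneity is known to help with other objectives: small mistuning improves stability margins [6], and heterogeneous dynamic controllers remove string instability [7].

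We make two contributions. Both use the links of [1] and positive gains arbitrarily close to one.

1. In 1D, we construct periodic gains that reduce the time-averaged variance from order $\sqrt n$ to $O(\log^3 n)$. This is optimal up to a factor of order $\log^2 n$, and it cannot be achieved with constant gains. By restricting to a spanning tree, the upper bound extends to every directed network rooted at the leader.
2. In 2D, we determine the optimal variance of every follower up to an absolute additive constant. One choice of constant gains attains it for all followers at once, and it is bounded in the lattice size.

Thus neither of the unbounded laws in [1] is forced by the network architecture.

Section II states the results and explains them in terms of random walks. Section III contains the proofs, and Section IV concludes.

## II. Leader-follower systems on directed lattices with nearly uniform gains

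Fix $0<\varepsilon\le 1/2$. A gain is *admissible* if it is a deterministic measurable function from $\mathbb R$ to $[1-\varepsilon,1+\varepsilon]$. The disturbances are independent white noises of unit intensity. Steady state refers to the solution started at time $-\infty$. The letters $c,C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $\varepsilon$.

### A. 1D lattice

The deviations of the followers from the desired trajectory obey
$$
\dot x_n=-a_n(t)(x_n-x_{n-1})+d_n,\qquad n\ge1,\qquad x_0\equiv0. \tag{1}
$$
Let $V_n(t)$ be the steady-state variance of $x_n(t)$, and let
$$
\bar V_n:=\lim_{T\to\infty}\frac1T\int_0^TV_n(t)\,dt .
$$
This limit exists for all the gains we construct. For a periodic system, it is the usual squared $\mathcal H_2$ norm from the disturbances to $x_n$. With unit gains, the variance is $V_n^0=n\binom{2n}{n}4^{-n}\sim\sqrt{n/\pi}$ by [1, Lemma 1].

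We first observe that constant gains cannot change this order.

**Lemma 1.** *For constant admissible gains,*
$$
V_n=\frac1{2\pi}\int_{\mathbb R}\Big(1-\prod_{j=1}^n\frac{a_j^2}{a_j^2+\omega^2}\Big)\frac{d\omega}{\omega^2}\ \ge\ \frac{V_n^0}{1+\varepsilon}.
$$

Section III-A gives the proof. Periodic gains can do much better. Put $B:=\lceil 6/\varepsilon\rceil$.

**Lemma 2.** *Let $K\ge1$ be an integer and $N=2^KB^2$. There are gains with values in $[1-\varepsilon/2,1+\varepsilon/2]$ and a common period at most $CNK^2$ such that $\bar V_n\le CBK^3$ for all $n\le N$.*

These gains are constructed in Section III-C. Joining chains of increasing length gives a design that does not depend on the number of followers.

**Proposition 1.** *Consider (1), and let $\Lambda_n:=\log(1+\varepsilon\sqrt n)$.*

*(a) All admissible gains satisfy $V_n(t)\ge c\,\Lambda_n/\varepsilon$ for every $n$ and $t$.*

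*(b) There is one sequence of admissible gains $a_1,a_2,\dots$, each periodic in time, such that*
$$
\bar V_n\le C\,(\Lambda_n+\Lambda_n^3)/\varepsilon\qquad\text{for every } n.
$$

We prove this in Section III-D. For $n\le\varepsilon^{-2}$, both bounds have order $\sqrt n$. Beyond that distance, the growth is polylogarithmic. The gains are fixed in advance, so a follower needs only its index, a common clock, and the measurement $x_n-x_{n-1}$.

Part (b) does not depend on the lattice geometry.

**Corollary 1.** *Consider any directed network of single integrators in which information from the leader can reach every follower. Each follower can use one incoming link, with a periodic gain in $[1/2,3/2]$, and ignore the others, so that every follower at distance $n$ from the leader has time-averaged variance at most $C\log^3(1+n)$.*

Indeed, take a shortest-path tree, and give each link into depth $n$ the gain $a_n$ of Proposition 1(b) with $\varepsilon=1/2$. Every path from the leader is then a copy of (1).

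### B. 2D lattice

For $n,m\ge1$, let
$$
\dot x_{n,m}=-a_{n,m}(t)(x_{n,m}-x_{n-1,m})-a'_{n,m}(t)(x_{n,m}-x_{n,m-1})+d_{n,m}, \tag{2}
$$
with $x_{n,0}=x_{0,m}\equiv0$ as in [1]. Write $V_{n,m}(t)$ for the steady-state variance.

Here no clock is needed. For $z\in\mathbb Z$, define
$$
\eta(z):=\frac12+\frac\varepsilon8\sum_{j\ge0}2^{-j}\cos\frac{\pi z}{r_j},\qquad r_j:=8^{j+1}\lceil1/\varepsilon\rceil. \tag{3}
$$
Since $|\eta-1/2|\le\varepsilon/4$, the gains $1/(2\eta)$ are admissible.

**Proposition 2.** *Consider (2), and let $\nu:=\min\{n,m,\varepsilon^{-2}\}$.*

*(a) All admissible gains satisfy $V_{n,m}(t)\ge\frac1{4\pi}\log\nu-C$ for every $n,m,t$.*

*(b) The constant gains $a_{n,m}=a'_{n,m}=1/(2\eta(n-m))$ satisfy $V_{n,m}\le\frac1{4\pi}\log\nu+C$ for every $n,m$.*

The proof is in Section III-E. In particular, the best bound that holds uniformly over the infinite lattice is $\frac1{2\pi}\log(1/\varepsilon)+O(1)$. By comparison, unit gains give $\frac1{4\pi}\log\min\{n,m\}+O(1)$.

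### C. 3D lattice

In 3D, unit gains already give bounded variance [1, Proposition 2]. Admissible gains cannot improve this order. The term of (4) below that corresponds to the starting site is at least $\int_0^\infty e^{-6(1+\varepsilon)s}ds\ge1/9$.

### D. Connections with random walks

Write any of these systems as $\dot x=-L(t)x+d$, with transition matrix $\Phi$. Then $\partial_s\Phi(t,t-s)=-\Phi(t,t-s)L(t-s)$. Hence row $v$ of $\Phi(t,t-s)$ is the law $p_s$ of a walk started at $v$. The walk jumps to a predecessor at a rate equal to the corresponding gain at time $t-s$, and it is killed on reaching the leader. The Itô isometry gives the standard formula
$$
V_v(t)=\int_0^\infty\sum_w p_s(w)^2\,ds, \tag{4}
$$
where $w$ ranges over the followers. To reduce the variance, we must make the walk spread quickly from every starting point.

In 2D, the gains (3) make the walk travel at different speeds on different diagonals. This is shear dispersion in the sense of Taylor [8], which can be superdiffusive in layered media [9]. Weierstrass-type shear profiles were used to enhance dissipation by Wei [10] and by Colombo, Coti Zelati, and Widmayer [11]. We borrow this choice of profile.

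In 1D there is no transverse direction. Instead, we repeatedly compress and release a reference density. The next lemma shows that a brief compression forces the walk to be spread out afterwards. Part (iii) rests on the positivity of $2\times2$ minors, an idea due to Karlin and McGregor [12].

**Lemma 3.** *Let a walk on $\mathbb Z$ jump from $y$ to $y+1$ at rate $b_y(u)\in[1-\varepsilon,1+\varepsilon]$. Suppose it starts from $y_0$ at time $u_0$, and let $p_y(u)$ be its law. Let $F$ satisfy*
$$
\dot F_y=-b_y\rho_y,\qquad \rho_y:=F_y-F_{y-1}>0, \tag{5}
$$
*with $F_y(u)-y$ bounded, uniformly in $y$, on bounded time intervals. Then for $u>u_0$:*

*(i) $p_y(u)\le C\max\{(u-u_0)^{-1/2},\varepsilon\}$;*

*(ii) $\sup_y p_y(u)/\rho_y(u)$ is nonincreasing in $u$;*

*(iii) $p_y(u)\,|F_y(u)-F_{y_0}(u_0)|\le\rho_y(u)$.*

We prove this in Section III-B, before using it for Lemma 2.

## III. Proofs

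Below, $\pi_s$ is the Poisson law with mean $s$. We use the bound $\|\pi_s\|_\infty\le Cs^{-1/2}$ and the Chernoff bounds $\pi_s([0,s/2])\le e^{-s/8}$ and $\pi_s([2s,\infty))\le e^{-s/3}$.

### A. Proof of Lemma 1

Let $h_j=a_j^2/(a_j^2+\omega^2)$. The transfer function from $d_k$ to $x_n$ has squared modulus $\omega^{-2}(1-h_k)\prod_{j=k+1}^nh_j$. The sum over $k$ telescopes, and Plancherel's theorem gives the formula.

The integrand decreases in each $a_j$, so the minimum occurs when every gain equals $1+\varepsilon$. By rescaling time, that minimum is $V_n^0/(1+\varepsilon)$. ∎

### B. Proof of Lemma 3

(i) Take $u_0=y_0=0$ and write $(\nabla v)_y=v_y-v_{y-1}$. Since $\dot p=-\nabla(bp)$, Duhamel's formula gives
$$
p(u)=\pi_u-\int_0^u(\nabla\pi_{u-s})*\big((b(s)-1)p(s)\big)\,ds .
$$
By unimodality, $\|\nabla\pi_s\|_1=2\|\pi_s\|_\infty$. Therefore the finite quantity $Z=\sup_{u\le U}\sqrt u\,\|p(u)\|_\infty$ satisfies $Z\le C+C\varepsilon\sqrt U\,Z$. Taking $U=c\varepsilon^{-2}$ with $c$ small gives $Z\le C$. For $u>U$, condition on the position at time $u-U$.

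(ii) Both $p$ and $\rho$ are bounded solutions of $\dot v=-\nabla(bv)$, and this equation preserves nonnegativity. An inequality $p\le q\rho$ with constant $q$ therefore persists.

(iii) Put $H_y=\sum_{z\le y}p_z$ and $g_y=F_y-F_{y_0}(u_0)$. Each of $H$, $1-H$, and $g$ solves $\dot f_y=-b_y(f_y-f_{y-1})$. For $f=H$ or $f=1-H$, let $W_{y,z}=f_yg_z-f_zg_y$. Then $W_{y,y}=0$, and for $y<z$,
$$
\dot W_{y,z}=-(b_y+b_z)W_{y,z}+b_yW_{y-1,z}+b_zW_{y,z-1}.
$$
The right side is a bounded operator on arrays that are $O(1+|y|+|z|)$. The equation for $e^{3u}W$ has nonnegative coefficients, so its Picard series preserves nonnegativity.

At time $u_0$, we have $H_y=\mathbf 1_{\{y\ge y_0\}}$, while $g$ is increasing and vanishes at $y_0$. For both choices of $f$, this gives $W_{y,z}\ge0$ for all $y<z$ at time $u_0$, and hence at all later times. The two inequalities $W_{y-1,y}\ge0$ read
$$
H_y\rho_y-p_yg_y\ge0,\qquad (1-H_y)\rho_y+p_yg_y\ge0 .
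$$
Together they give (iii). ∎

### C. Proof of Lemma 2

For $1\le k\le K$, set
$$
M_k=2^k,\qquad A_k=12M_k,\qquad P_k=(48K^2-12k)M_k,\qquad T_k=96K^2M_k .
$$
Then $P_k\ge36K^2M_k$, $P_k+A_k\le48K^2M_k$, and $P_{k+1}=2(P_k-A_k)$ for $k<K$.

**Step 1: compression at one scale.** For $1\le\ell\le3M$, let $\sigma_{M,\ell}$ be the odd continuous function that is affine on $[0,\ell]$ and on $[\ell,4M]$, with
$$
\sigma(\ell)=3M,\qquad\sigma(4M)=4M,\qquad\sigma(x+8M)=\sigma(x)+8M .
$$
Its slopes lie in $[1/4,\,3M/\ell]$, and $\sigma_{M,3M}$ is the identity. Each point $\sigma_{M,\ell}^{-1}(z)$ is a 1-Lipschitz function of $\ell$, so $|\partial_\ell\sigma|\le\partial_x\sigma$ almost everywhere.

With $M=M_k$, define $g_k(x,\tau)$ to be $P_k$-periodic in $\tau$, as follows.

- On $[0,6M]$, it is $\sigma_{M,\ell}(x)$, where $\ell$ moves linearly from $3M$ to $1$ in time $3M$ and then back.
- On $[6M,12M]$, it repeats this motion with the maps $4M+\sigma_{M,\ell}(x-4M)$.
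- On $[A_k,P_k]$, it is the identity.

Call level $k$ *active* when $\tau\in(0,A_k)+P_k\mathbb Z$, and *idle* otherwise. Let $\lambda_k(\tau)$ be the largest slope of $g_k(\cdot,\tau)$. Then
$$
|\partial_\tau g_k|\le\partial_xg_k,\qquad \int_0^{A_k}\lambda_k\,d\tau\le CM_k\log(3M_k)\le CkM_k. \tag{6}
$$

**Step 2: combining the scales.** Each level will pause while a lower level is active. Given phases $\varphi_k\in[0,P_k)$, define clocks
$$
\tau_1(\theta)=\varphi_1+\theta,\qquad \tau_{k+1}(\theta)=\varphi_{k+1}+\int_0^{\tau_k(\theta)}\mathbf 1_{\{\text{level $k$ is idle at }\tau\}}\,d\tau .
$$
They are piecewise linear, with slopes $0$ or $1$. Put
$$
G(\cdot,\theta)=g_K(\cdot,\tau_K(\theta))\circ\dots\circ g_1(\cdot,\tau_1(\theta)).
$$
If $j$ is the lowest active level, then the maps below $j$ are identities and the maps above $j$ are frozen. If no level is active, $G$ is the identity. Hence, almost everywhere,
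$$
|\partial_\theta G|\le\partial_xG,\qquad 0<\partial_xG\le R(\theta):=\prod_{j=1}^K\lambda_j(\tau_j(\theta)). \tag{7}
$$

Increasing $\theta$ by $2^{K-1}P_1$ increases each $\tau_k$ by $2^{K-k}P_k$, by induction on $k$. Thus $G-x$ has period $2^{K-1}P_1$ in $\theta$. It has period $8M_K$ in $x$.

*Claim.* For all $\theta_0,\zeta\in\mathbb R$ and $k\le K$, there are $\theta_*\in[\theta_0+1,\theta_0+T_k]$ and $x_*\in\mathbb R$ such that
$$
|G(x,\theta_*)-\zeta|\ge4^{-\alpha}M_k\qquad\text{whenever }|x-x_*|\ge1, \tag{8}
$$
where $\alpha$ is the number of levels $j>k$ that are active at $\theta_*$.

If $\tau_j$ advances by $s$, then $\tau_{j+1}$ advances by at least $(1-A_j/P_j)s-A_j$. Moreover, $A_j/P_j\le1/(3K^2)$. Over $[\theta_0+1,\theta_0+T_k]$, the clock $\tau_k$ therefore advances by at least
$$
\tfrac23(T_k-1)-12M_k\ge P_k+A_k .
$$
So it runs through a complete active interval. During that interval, $\Gamma=g_K\circ\dots\circ g_{k+1}$ is a fixed map with slopes at least $4^{-\alpha}$.

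Choose $x_*\in4M_k\mathbb Z$ within $2M_k$ of $\Gamma^{-1}(\zeta)$. At one of the two values of $\tau_k$ where $\ell=1$, the map $g_k$ sends $[x_*-1,x_*+1]$ onto $[x_*-3M_k,x_*+3M_k]$. Let $\theta_*$ be the last time at which $\tau_k$ takes this value.

The clock $\tau_k$ runs immediately after $\theta_*$, so all lower levels are then idle. Idleness is a closed condition, so they are also idle at $\theta_*$. Thus $G=\Gamma\circ g_k$ at $\theta_*$. For $|x-x_*|\ge1$ we have $|g_k(x)-\Gamma^{-1}(\zeta)|\ge M_k$, and (8) follows.

**Step 3: the gains.** Let $\tilde G$ be the convolution of $G$ in $x$ with $\frac12e^{-|x|}$, and let $\gamma=\partial_x\tilde G$. By (7) and the form of the kernel,
$$
0<\gamma\le R,\qquad|\partial_\theta\tilde G|\le\gamma,\qquad\gamma(x+h,\theta)\le e^{|h|}\gamma(x,\theta),\qquad|\tilde G-G|=|\partial_x\gamma|\le\gamma. \tag{9}
$$
For $y\in\mathbb Z$, write $\xi_y=(y-u)/B$ and $\theta=u/B^2$. Define
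$$
F_y(u)=B\,\tilde G(\xi_y,\theta),\qquad\rho_y=F_y-F_{y-1},\qquad b_y=-\dot F_y/\rho_y .
$$
Then (5) holds by construction, $F_y-y+u$ is bounded, and $\rho_y\le R(\theta)$. By (9),
$$
\frac{\rho_y}{\gamma(\xi_y,\theta)}\in[e^{-1/B},e^{1/B}],\qquad\frac{-\dot F_y}{\gamma(\xi_y,\theta)}\in\Big[1-\frac1B,\,1+\frac1B\Big].
$$
Hence $|b_y-1|\le3/B\le\varepsilon/2$. At the isolated times where $\dot F$ is undefined, set $b_y=1$.

We take $a_n(t):=b_{-n}(-t)$. These gains have the common period $8B^22^{K-1}P_1\le CNK^2$. After reflection, the walk in (4) is the walk of Lemma 3 with $y_0=-n$ and $u_0=-t$, killed at $0$.

For $n\le N$ and $s\ge4N$, this walk survives for time $s$ with probability at most $e^{-s/16}$. For smaller $s$ we ignore the killing. This gives
$$
V_n(t)\le C+\int_0^{4N}\max_yp_y(u_0+s)\,ds. \tag{10}
$$

**Step 4: spreading of the walk.** Apply the claim with $\theta_0=u_0/B^2$ and $\zeta=F_{y_0}(u_0)/B$, and work at time $u_*=B^2\theta_*$. For each $y$, there is an $x$ with $|x-\xi_y|\le1$ and $|x-x_*|\ge1$. By (8) and (9),
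$$
4^{-\alpha}M_k\le|G(x,\theta_*)-\zeta|\le|\tilde G(\xi_y,\theta_*)-\zeta|+2e\,\gamma(\xi_y,\theta_*)\le\frac{|F_y-F_{y_0}(u_0)|}{B}+C\rho_y .
$$
Multiply by $p_y/\rho_y$. Since $u_*-u_0\ge B^2$, parts (iii) and (i) of Lemma 3 give
$$
4^{-\alpha}M_k\,\frac{p_y}{\rho_y}\le\frac1B+Cp_y\le\frac CB .
$$
By part (ii), this bound on $p_y/\rho_y$ holds at all later times.

For $j>k$, let $h_{jk}(\tau)$ equal $4$ on $[0,A_j+2T_k]+P_j\mathbb Z$ and $1$ elsewhere. Put
$$
w_k(\theta)=R(\theta)\prod_{j>k}h_{jk}(\tau_j(\theta)).
$$
Suppose that $T_k\le\theta-\theta_0\le2T_k$, so that $0\le\theta-\theta_*\le2T_k$. The clocks are nondecreasing and 1-Lipschitz. Hence every level $j>k$ that is active at $\theta_*$ has $h_{jk}(\tau_j(\theta))=4$. Since $\rho_y\le R$,
$$
\max_yp_y(B^2\theta)\le\frac{C\,w_k(\theta)}{BM_k}.
$$

We use this estimate in (10) on the intervals $[B^2T_k,2B^2T_k]$, and Lemma 3(i) on $[0,B^2T_1]$. These intervals cover $[0,4N]$. For every $n\le N$, we obtain
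$$
V_n(t)\le CBK^2+CB\sum_{k=1}^K\frac1{M_k}\int_{T_k}^{2T_k}w_k\Big(s-\frac t{B^2}\Big)ds .
$$
Writing $\bar w_k$ for the mean of $w_k$ over a period, we conclude that
$$
\bar V_n\le CBK^2\Big(1+\sum_{k=1}^K\bar w_k\Big). \tag{11}
$$

**Step 5: choice of phases.** Take the $\varphi_j$ independent and uniform. For fixed $\theta$, the difference $\tau_j(\theta)-\varphi_j$ depends only on $\varphi_1,\dots,\varphi_{j-1}$. The residues $\tau_j(\theta)\bmod P_j$ are therefore independent and uniform. From (6),
$$
E\lambda_j\le1+\frac{Cj}{K^2},\qquad E[\lambda_jh_{jk}]\le1+\frac{CjM_j+8T_k}{P_j}\le1+\frac{Cj}{K^2}+C2^{k-j}\quad(j>k).
$$
It follows that
$$
Ew_k(\theta)\le\exp\Big(\frac C{K^2}\sum_{j\le K}j+C\sum_{j>k}2^{k-j}\Big)\le C .
$$
By Fubini's theorem, some choice of phases has $\sum_k\bar w_k\le CK$. Substituting in (11) proves the lemma. ∎

### D. Proof of Proposition 1

(a) Continue the walk in (4) past the leader at unit rate. Its number of jumps by time $s$ lies stochastically between Poisson variables with means $(1-\varepsilon)s$ and $(1+\varepsilon)s$. By Chebyshev's inequality, this number is within $\varepsilon s+3\sqrt s$ of $s$ with probability at least $2/3$. For $s\le n/9$, Markov's inequality bounds the probability of reaching the leader by $1/6$.

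Thus $p_s$ puts mass at least $1/2$ on at most $1+6\sqrt s+2\varepsilon s$ sites. By the Cauchy–Schwarz inequality,
$$
V_n(t)\ge\frac14\int_0^{n/9}\frac{ds}{1+6\sqrt s+2\varepsilon s}\ge c\int_{1/4}^n\frac{ds}{\sqrt s+\varepsilon s}=\frac{2c}\varepsilon\log\frac{1+\varepsilon\sqrt n}{1+\varepsilon/2}.
$$
The last logarithm is at least a constant multiple of $\Lambda_n$.

(b) Let $N_0=B^2$ and $N_j=2^{2^j}B^2$ for $j\ge1$. Use unit gains for $n\le N_0$. In this range, $V_n\le C\sqrt n\le C\Lambda_n/\varepsilon$.

Let $a^{(j)}$ be the gains of Lemma 2 with $K=2^j$. On the block $N_{j-1}<n\le N_j$, set
$$
a_n(t)=\beta_j\,a^{(j)}_{n-N_{j-1}}\big(\beta_j(t+s_j)\big).
$$
Here the $s_j$ are time shifts. The numbers $\beta_j\in[1,1+\varepsilon/4]$ are chosen so that the reciprocals of the block periods are rationally independent. These gains are admissible.

Let $n$ belong to block $j$. Then $x_n(t)$ is the sum of two independent terms. The first is the response to the disturbances within the block. Its variance $V_n^{(j)}(t)$ has time average at most $CB8^j$, by Lemma 2 and a rescaling of time. The second is $\int_0^\infty\kappa(t,s)x_{N_{j-1}}(t-s)\,ds$, where $\kappa(t,\cdot)$ is the probability density of the time the walk takes to leave the block. Jensen's inequality gives
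$$
V_n(t)\le V_n^{(j)}(t)+\int_0^\infty\kappa(t,s)\,V_{N_{j-1}}(t-s)\,ds. \tag{12}
$$

We can write $V_n(t)=\mathcal V_n(t+s_1,\dots,t+s_j)$, where $\mathcal V_n$ is periodic in each argument. This function is continuous, because translation of the gains is continuous in $L^1_{\rm loc}$ and the tail of (4) is uniformly exponentially small. By Weyl's equidistribution theorem, $\bar V_n$ exists and equals the mean of $\mathcal V_n$ over the torus.

The density $\kappa$ does not depend on $s_1,\dots,s_{j-1}$. Averaging (12) over these shifts, and then over $s_j$, gives
$$
\bar V_n\le CB8^j+\bar V_{N_{j-1}}.
$$
Since $\bar V_{N_0}\le CB$, summing over the blocks yields $\bar V_n\le CB8^j$. Finally, $n>N_{j-1}$ implies $\Lambda_n\ge c2^j$, and $B\le C/\varepsilon$. ∎

### E. Proof of Proposition 2

**Unit gains.** A superscript $0$ denotes unit gains. Let $\mu=\min\{n,m\}$ and $\psi_n(s)=\sum_{i<n}\pi_s(i)^2$. The two coordinates of the walk are independent, so $\|p^0_s\|_2^2=\psi_n(s)\psi_m(s)$. The expansion of the modified Bessel function $I_0$ gives
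$$
\psi_\infty(s)^2=\big(e^{-2s}I_0(2s)\big)^2=\frac1{4\pi s}+O(s^{-2})\qquad(s\to\infty).
$$
We always have $\psi_n\psi_m\le\psi_\infty^2\le1$. The Chernoff bounds give $\psi_\infty^2-\psi_n\psi_m\le2e^{-s/3}$ for $s\le\mu/2$, and $\psi_n\psi_m\le e^{-s/8}$ for $s\ge2\mu$. Therefore
$$
V^0_{n,m}=\frac{\log\mu}{4\pi}+O(1),\qquad\int_0^{\nu/2}\|p_s^0\|_2^2\,ds=\frac{\log\nu}{4\pi}+O(1). \tag{13}
$$

**Lower bound.** Changing a jump rate from $1$ to $a$ contributes relative entropy at rate $a\log a-a+1\le\varepsilon^2$. The path law up to time $s$ thus has relative entropy at most $2\varepsilon^2s$ with respect to the unit-gain law. Pinsker's inequality gives $\|p_s-p_s^0\|_1\le2\varepsilon\sqrt s$. Since $\|p_s^0\|_\infty\le C/s$,
$$
\|p_s\|_2^2\ge\|p_s^0\|_2^2-2\|p_s-p_s^0\|_1\|p_s^0\|_\infty\ge\|p_s^0\|_2^2-C\varepsilon s^{-1/2}.
$$
Integrate over $[0,\nu/2]$. Then (13) and $\varepsilon\sqrt\nu\le1$ prove (a).

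**Upper bound: nearby sites.** Use the gains in (b). The difference of the two coordinates after $k$ jumps is a simple random walk $S_k$, started at $z=n-m$. The holding time at $S_k$ is exponential with mean $\eta(S_k)$.

Label the sites by $(k,z')$, where $z'$ is the value of $S_k$. Both coordinates are nonincreasing, so no path to a follower's site meets the boundary. The Fourier transform of $s\mapsto p_s(k,z')$ at a follower's site is therefore
$$
\hat p(k,z';\omega)=\eta(z')\,E\Big[\prod_{i=0}^k\chi_\omega(S_i);\,S_k=z'\Big],\qquad\chi_\omega:=\frac1{1+\mathrm i\omega\eta}. \tag{14}
$$
Let $\eta_\pm=1/2\pm\varepsilon/4$. The modulus of (14) is at most $\eta_+/\eta_-$ times its modulus for the constant profile $\eta_-$. By Plancherel's theorem and a rescaling of time, each site contributes to (4) at most $1+C\varepsilon$ times its unit-gain contribution.

If $\mu\le\varepsilon^{-2}$, part (b) now follows from (13), because $\varepsilon\log\nu\le C$. Otherwise, let $k_0=\lfloor\varepsilon^{-2}\rfloor$. The sites with $k\le k_0$ contribute at most
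$$
(1+C\varepsilon)V^0_{k_0+1,k_0+1}\le\frac1{4\pi}\log\nu+C.
$$

**Upper bound: distant sites.** Define $Q_\omega(z,z')=\frac12\chi_\omega(z)\mathbf 1_{\{|z-z'|=1\}}$, and let $\|\cdot\|$ be the supremum of the absolute row sums. We have
$$
|\hat p(k,z';\omega)|\le|Q_\omega^k(z,z')|\le P(S_k=z')\le Ck^{-1/2}.
$$
It therefore remains to prove that
$$
\sum_{k>\varepsilon^{-2}}k^{-1/2}\int_{\mathbb R}\|Q_\omega^k\|\,d\omega\le C. \tag{15}
$$

Set $\omega_j=2^j/(\varepsilon r_j^2)$, so that $\omega_{j+1}=\omega_j/32$ and $c\varepsilon\le\omega_0\le\varepsilon$. Since $\eta\ge1/3$, we have $\|Q_\omega^k\|\le(1+\omega^2/9)^{-k/2}$. The range $|\omega|>\omega_0$ thus contributes at most $C\sum_{k>\varepsilon^{-2}}k^{-1}e^{-ck\varepsilon^2}\le C$ to (15).

For the remaining frequencies, we show that
$$
\|Q_\omega^{3r_j^2}\|\le1-c\qquad\text{when }\omega_{j+1}<|\omega|\le\omega_j. \tag{16}
$$
Write $r=r_j$. Given a starting point $z$, choose $z_0\in r/2+r\mathbb Z$ within $r/2$ of it. For $0<y\le r/2$, consider the cosine terms of (3) in the difference $\eta(z_0+y)-\eta(z_0-y)$.

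- The terms with $i<j$ cancel, because $z_0$ is a multiple of $r_i$.
- Term $j$ gives $\pm2\cdot2^{-j}\sin(\pi y/r)$, with a sign independent of $y$. Its modulus lies between $4\cdot2^{-j}y/r$ and $2\pi\,2^{-j}y/r$.
- The terms with $i>j$ have total modulus at most $(2\pi/15)2^{-j}y/r$.

Hence the difference has constant sign on $0<y\le r/2$, and
$$
\frac{3\varepsilon}8\,2^{-j}\frac yr\le|\eta(z_0+y)-\eta(z_0-y)|\le\frac{7\varepsilon}8\,2^{-j}\frac yr. \tag{17}
$$

Call an excursion of $S$ from $z_0$ *good* if it stays within $r/2$ of $z_0$ and spends at least $r^2$ steps at distance at least $r/4$. Let $\mathcal A$ be the event that a good excursion is completed within $3r^2$ steps. Then $P(\mathcal A)\ge c$, uniformly in $r$ and $z$.

For large $r$, this follows from Donsker's theorem. After centering at $z_0$ and diffusive rescaling, it suffices to follow a thin tube around a path that crosses $0$, rises to $3/8$ by time $1$, stays there until time $2$, and descends through $0$ before time $3$. For each of the finitely many remaining values of $r\ge16$ and $z-z_0$, the event has positive probability.

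Reflect the first good excursion about $z_0$. This is a measure-preserving involution of $\mathcal A$, and it fixes the endpoint $S_{3r^2}$. The weight $\prod_{i<3r^2}\chi_\omega(S_i)$ of a path has modulus at most $1$ and argument $-\sum_{i<3r^2}\arctan(\omega\eta(S_i))$.

The derivative of $\arctan(\omega\eta)$ in $\eta$ has constant sign and modulus in $[|\omega|/2,|\omega|]$. By (17), the arguments of two paired paths therefore differ by an angle in
$$
\Big[\frac3{64}\frac{|\omega|}{\omega_j},\ \frac{21}{16}\frac{|\omega|}{\omega_j}\Big]\subset\Big[\frac3{2048},\ \frac\pi2\Big].
$$
The average of their two weights has modulus at most $1-c$. Summing over paths and endpoints proves (16).

Since $\|Q_\omega\|\le1$, it follows that $\|Q_\omega^k\|\le Ce^{-ck/r_j^2}$ for $\omega_{j+1}<|\omega|\le\omega_j$. The range $|\omega|\le\omega_0$ therefore contributes to (15) at most
$$
C\sum_{j\ge0}\omega_j\sum_{k\ge1}k^{-1/2}e^{-ck/r_j^2}\le C\sum_{j\ge0}\omega_jr_j=\frac C{\varepsilon r_0}\sum_{j\ge0}4^{-j}\le C .
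$$
This proves (15), and with it (b). ∎

## IV. Conclusions

Arbitrarily small changes of the gains alter the growth of the variance on directed lattices. In 2D, constant mistuning of size $\varepsilon$ bounds the variance by $\frac1{2\pi}\log(1/\varepsilon)+O(1)$, which is optimal among admissible gains up to the additive constant. In 1D, time variation is necessary, and periodic gains give a time-averaged variance of $O(\log^3n)$ for fixed $\varepsilon$.

Two questions remain open in 1D. We have not determined the optimal power of the logarithm, which lies between $1$ and $3$. We have also not shown that a polylogarithmic upper bound can hold at every instant.
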